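\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bt}{\bm{\theta}}

\title{Convergence of Ratings in Peer Review:\\ A Short Proof for Desirable Pairwise Matching Rules, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A peer review system can rate its reviewers and use the ratings to decide who reviews whom. The main theorem of Xiao, D\"orfler and van der Schaar states that, for small step sizes, such a system converges to a conjectural equilibrium under every \emph{desirable} matching rule. These are the rules that give reviewers a fixed expected workload and make each agent's expected benefit concave and increasing in its rating. In their formal model the rule is \emph{pairwise}: the probability of a match depends on ranks and on the ratings of the two agents involved.

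We give a short proof of this theorem that uses no derivatives and works for every step size. It also shows that the limit is the zero-effort equilibrium. The same authors apply their theorem to a baseline rule that is not pairwise, so we examine general rules too. For these the statement is false, even when the rule is twice continuously differentiable. We prove convergence in two cases: for small step sizes, when the workload is fixed, the rule is Lipschitz in the author's rating and the costs have positive curvature at zero; and for every step size under the baseline rule, when each agent shares its type and initial rating with another agent.
\end{abstract}

\section{Introduction}\label{sec:intro}
Online courses and journals have far more work to evaluate than experts to evaluate it, and so they ask the participants to review one another. Careful reviewing is costly, and the designer sees neither the ability nor the effort of a reviewer. Xiao, D\"orfler and van der Schaar \cite{XDS} proposed to rate each agent by its past reviews and to give better reviewers to agents with better ratings. Their main result \cite[Theorem~1]{XDS} is that, under any desirable matching rule and for small step sizes, the best response dynamics converge to a conjectural equilibrium (CE).

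A proof faces two challenges. First, each best response depends on all the ratings through an optimization problem that need not be smooth. Second, ratings are updated at random times. The approach of \cite{XDS} is to differentiate the best response, using the monotone differentiation theorem, the implicit function theorem and Berge's theorem, and then to bound the distance between consecutive rating profiles.

This paper avoids that analysis. Under the \emph{pairwise} rules with which the model of \cite{XDS} is defined, an author's rating enters only one term of a reviewer's workload, as long as the ranks do not change. If the workload is fixed, that term is fixed. The author's benefit is therefore a step function of its rating, and a concave step function is constant on the positive half-line. Hence nobody exerts effort and the ratings decay. This proves the theorem as formulated in \cite{XDS}, for every step size (Theorem~\ref{thm:main}). The complete proof occupies Appendices~\ref{app:br} and~\ref{app:main}.

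The proof also shows that the formal model is narrower than its authors intended, since their baseline rule is not pairwise. One might therefore read their theorem as a claim about desirable rules that depend on the whole rating profile. We do not prove that claim, because it is false (Proposition~\ref{prop:counter}). We prove the two cases relevant to \cite{XDS}, each by comparing the best response with one other effort level. Comparison with zero effort handles fixed-workload Lipschitz rules, for small step sizes and costs with positive curvature at zero (Theorem~\ref{thm:lip}). Comparison with the effort that preserves one's rating handles the baseline rule, for every step size, when each agent has a twin of the same type and initial rating (Theorem~\ref{thm:base}).

Section~\ref{sec:related} reviews related works and Section~\ref{sec:model} recalls the model. Section~\ref{sec:convergence} states the main theorem. Section~\ref{sec:design} treats rules that are not pairwise, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes.

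\section{Related Works}\label{sec:related}

\subsection{Ratings and Matching}
The model, the notion of a desirable rule and the baseline rule are due to \cite{XDS}, where the equilibrium concept is adapted from Hahn \cite{Hahn}.\footnote{All statements about \cite{XDS} refer to the arXiv version of November 2014. We have not compared it with the journal version.} We know of no other proof of the convergence theorem. The closest idea to ours is \cite[Proposition~1]{XDS}: a rule that ignores the author's rating induces zero effort. What we add is that, for pairwise rules, desirability itself removes the return to a higher rating. The piecewise linear form of the benefit under the baseline rule was also observed in \cite{XDS}.

Reputation as a reward for timely reviewing was studied earlier in \cite{VS}, and dynamic matching with hidden ability and effort was studied later in \cite{AS}. These works use different models.

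\subsection{Convergence of Iterative Methods}
Lemma~\ref{lem:decay} is an instance of the standard maximum-norm argument for asynchronous iterations \cite{BT}, \cite{FJ}. The proof of Theorem~\ref{thm:base} follows the minorize--maximize principle, combined with Ostrowski's observation that a bounded sequence with vanishing steps has a connected limit set; see \cite{LWLZ}. Our contribution there is to find the function that each agent's rating ascends. We prove the few facts that we need from these methods, and no proof below uses a result of \cite{XDS}.

\section{Model}\label{sec:model}

\subsection{Basic Setup}
There are $N\ge2$ agents. Agent $i$ has a rating $\theta_i\ge0$ and a rank $k_i$, which is the position of $\theta_i$ among the distinct ratings. We write $\bt=(\theta_1,\dots,\theta_N)$ and $\|\bt\|=\max_i\theta_i$.

In each period every agent submits a product. A \textbf{matching rule} specifies the probability $m_{ij}(\bt)$, given the past, that the product of $i$ is assigned to reviewer $j\ne i$. The \textbf{workload} of $j$ is\footnote{The sums in \cite{XDS} are written over ranks $k_j\ne k_i$. Taken literally, this would make the workload zero when all ratings coincide, and no rule would be desirable. We count tied agents, as \cite{XDS} does in the proofs of its Proposition~2 and Theorem~2.}
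\[
M_j(\bt)=\textstyle\sum_{i\ne j}m_{ij}(\bt).
\]
In \cite[Section~3.1 and Definition~2]{XDS}, the probabilities have the form $m_{k_ik_j}(\theta_i,\theta_j)$. Slightly more generally, we call a rule \textbf{pairwise} if $m_{ij}(\bt)$ is determined by $\theta_i$, $\theta_j$ and the ranks $k_1,\dots,k_N$.

Agent $i$ chooses an effort $e\in[0,e_i^{\max}]$. Each of its reviews then costs $c_i(e)$ and has quality $q_i(e)$. A review of quality $y$ of its own product is worth $b_i(y)$ to it. Throughout, we make the standing assumption of \cite{XDS}.

\begin{assumption}[Cost, Quality, and Benefit]\label{as:basic}
The functions $c_i,q_i,b_i:\mathbb{R}_+\to\mathbb{R}_+$ are strictly increasing and vanish at $0$. The cost $c_i$ is strictly convex and $C^2$, with $c_i'(0)=0$. The quality $q_i$ is concave and $C^2$, the benefit $b_i$ is concave and $C^1$, and $q_i'(0)$ and $b_i'(0)$ are finite.
\end{assumption}

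\subsection{Payoffs and Equilibrium}
The expected payoff of agent $i$ in one period is
\[
u_i(\bt,\bm e)=\textstyle\sum_{j\ne i}m_{ij}(\bt)\,b_i(q_j(e_j))-M_i(\bt)\,c_i(e_i).
\]
Given the step size $\mu\in(0,1)$, reviewing with effort $e$ moves its rating to
\[
\theta_i^+(e)=(1-\mu)\theta_i+\mu q_i(e).
\]
The agent treats the other ratings as fixed and accurate. It thus expects a rating $x$ to bring the benefit
\[
G_i(x;\bt)=\textstyle\sum_{j\ne i}m_{ij}(x,\bt_{-i})\,b_i(\theta_j),
\]
and it conjectures the future value $\alpha_iG_i(\theta_i^+(e);\bt)+\beta_i$, where $\alpha_i\ge0$ is fixed. It gives weight $\delta_i\in[0,1)$ to this value and weight $1-\delta_i$ to $u_i$.

At every profile where we consider its choice, the workload equals a constant $M>0$. After dropping terms that do not depend on $e$, a \textbf{best response} is then a maximizer over $[0,e_i^{\max}]$ of
\begin{equation}\label{eq:br}
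\lambda_iG_i(\theta_i^+(e);\bt)-c_i(e),\qquad
\lambda_i=\frac{\delta_i\alpha_i}{(1-\delta_i)M}.
\end{equation}

\begin{definition}[Conjectural Equilibrium]
A triple $(\bt^*,\bm e^*,\bm\beta^*)$ is a CE if, for every $i$,
\begin{itemize}
\item $e_i^*$ is a best response at $\bt^*$;
\item $\theta_i^*=q_i(e_i^*)$;
\item $\alpha_iG_i(\theta_i^*;\bt^*)+\beta_i^*=u_i(\bt^*,\bm e^*)$.
\end{itemize}
\end{definition}

\section{Convergence to Conjectural Equilibria}\label{sec:convergence}
In period $t$ of the \textbf{best response dynamics}, each agent $i$ chooses a best response $e_i^t$ at $\bt^t$. With $x_i^t=(1-\mu)\theta_i^t+\mu q_i(e_i^t)$, the updates are
\begin{align}
\theta_i^{t+1}&=\begin{cases}x_i^t&\text{if $i$ reviews in period $t$,}\\ \theta_i^t&\text{otherwise,}\end{cases}\label{eq:rating}\\
\beta_i^{t+1}&=u_i(\bt^t,\bm e^t)-\alpha_iG_i(x_i^t;\bt^t).\label{eq:belief}
\end{align}
Since the matching is random, convergence means almost sure convergence of $(\bt^t,\bm e^t,\bm\beta^t)$.

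\begin{definition}[Desirable Rules \cite{XDS}]\label{def:des}
A rule is \emph{desirable} if there is $M>0$ such that, for every profile $\bt$ and every $i$,
\begin{itemize}
\item $G_i(\cdot\,;\bt)$ is concave and nondecreasing;
\item $M_i(\bt)=M$ (\emph{fixed workload}).
\end{itemize}
\end{definition}

As in \cite{XDS}, the definition of the dynamics presupposes that best responses exist. Under a desirable rule this is automatic, unless an agent starts at rating $0$ and its $G_i$ jumps at $0$.

\begin{theorem}[Convergence]\label{thm:main}
Under any desirable pairwise rule, from any initial profile $\bt^0$ and for any $\mu\in(0,1)$, the best response dynamics converge to a CE, namely $(\bm0,\bm0,\bm0)$.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:br} and~\ref{app:main}.
\end{IEEEproof}

\begin{remark}[Strength]
With matching rules as defined in \cite{XDS}, this contains \cite[Theorem~1]{XDS}, which asserts convergence to some CE for $\mu$ below some threshold $\bar\mu$. Here any $\bar\mu<1$ will do, and the limit is identified. Monotonicity of $G_i$ is not used.
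\end{remark}

\begin{remark}[Other Equilibria]
The equilibria with positive effort found in \cite{XDS} do not contradict the theorem. They arise under the baseline rule and its extensions, whose matching probabilities involve three or more ratings.
\end{remark}

\section{Matching Rules That Are Not Pairwise}\label{sec:design}

\subsection{Lipschitz Rules}
The argument of \cite{XDS} bounds quotients with derivatives of $m_{ij}$ in the numerator and, as $\mu\to0$, a multiple of $c_i''$ in the denominator. It thus tacitly relies on regularity of the rule and curvature of the cost. A little of each is enough, and concavity of $G_i$ is not needed.

\begin{theorem}\label{thm:lip}
Suppose that the workload is fixed at $M>0$, and that
\begin{enumerate}
\item[(a)] for each $R$ there is $L$ such that, on $[0,R]^N$, every $m_{ij}$ is $L$-Lipschitz in $\theta_i$;
\item[(b)] $c_i''(0)>0$ for every $i$.
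\end{enumerate}
Then for any $\bt^0$ there is $\bar\mu>0$ such that, for all $\mu\in(0,\bar\mu]$, the dynamics converge to the CE $(\bm0,\bm0,\bm0)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rest}.
\end{IEEEproof}

\subsection{The Baseline Matching Rule}
The baseline rule of \cite{XDS} is the following.
\begin{enumerate}
\item Agents who share a rating exchange products by a permutation without fixed points.
\item Suppose that an agent's rating $x$ is not shared, and let $v<x<w$ be the nearest other ratings. Its product goes to a reviewer rated $w$ with probability $(x-v)/(w-v)$, and otherwise to one rated $v$. If no rating is higher, it goes to a reviewer rated $v$. If none is lower, it goes to a reviewer rated $w$ with probability $x/w$, and is otherwise not reviewed.
\end{enumerate}
The workload under this rule varies with the profile, but it equals $1$ whenever every rating is shared. The proof of \cite[Theorem~2]{XDS} secures this by taking agents of the same type to have the same rating. We make that hypothesis explicit. With $M=1$, two agents have the same \emph{type} if they have the same $b_i$, $q_i$, $e_i^{\max}$ and the same function $\lambda_i/c_i$.

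\begin{assumption}[Twins]\label{as:twins}
Every agent shares both its type and its initial rating with another agent.
\end{assumption}

\begin{theorem}\label{thm:base}
Under the baseline rule and Assumption~\ref{as:twins}, the dynamics converge to a CE for every $\mu\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rest}.
\end{IEEEproof}

\begin{remark}[Contraction]
Here the limit need not be zero: when all $\lambda_i>0$, every sufficiently low common rating is stationary \cite[Proposition~2]{XDS}. A contraction has at most one fixed point, so a contraction estimate over all profiles, which is what \cite{XDS} aims for, cannot give this theorem.
\end{remark}

\begin{remark}[Step Size]
A simulation in \cite{XDS} is reported to oscillate at $\mu=0.5$. Theorem~\ref{thm:base} excludes this for the exact dynamics under Assumptions~\ref{as:basic} and~\ref{as:twins}. We have not tried to reproduce that run.
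\end{remark}

\section{An Illustrative Counterexample}\label{sec:example}
Desirability alone does not ensure convergence for rules that are not pairwise. Fix $p\in\{2,11\}$ and take three identical agents with
\begin{gather*}
q_i(e)=e,\quad b_i(y)=y,\quad c_i(e)=e^p/p,\\
e_i^{\max}=1,\quad \delta_i=1/2,\quad \alpha_i=3^p/2.
\end{gather*}
These satisfy Assumption~\ref{as:basic}. Let $\varphi:\mathbb{R}_+\to[0,3]$ be smooth, concave and nondecreasing, with $\varphi(s)=s$ for $s\le2$ and $\varphi(s)=3$ for $s\ge4$. Set $h(x,0)=0$ and, for $z>0$,
\[
a(z)=\frac1{2+\sin(z^{-3})},\quad
h(x,z)=\frac{\varphi(x/z)\,\varphi(z)^{p-2}a(z)}{3^{p}}.
\]
Then $0\le h\le1/3$. In each period, reviewer $j$ receives exactly one product, which is that of $i$ with probability
\begin{equation}\label{eq:counter}
m_{ij}(\bt)=\tfrac12+h(\theta_i,\theta_j)-h(\theta_l,\theta_j),
\end{equation}
where $l$ is the third agent.

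\begin{proposition}\label{prop:counter}
The rule \eqref{eq:counter} is desirable, and it is $C^2$ when $p=11$. For each $p\in\{2,11\}$, there is an initial profile from which the ratings fail to converge for the step sizes $\mu=(\pi n)^{-1/3}$, for all large integers $n$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:rest}.
\end{IEEEproof}

Thus ``pairwise'' cannot be deleted from Theorem~\ref{thm:main}. Nor can either hypothesis (a) or (b) be deleted from Theorem~\ref{thm:lip}, even for desirable rules: the case $p=2$ satisfies (b), and the case $p=11$ satisfies (a).

\section{Conclusion}\label{sec:conclusion}
Under a desirable pairwise rule, the ratings converge because effort earns nothing. Desirable rules that depend on more ratings need not converge at all. The baseline rule with twins converges for a different reason: each agent's rating eventually ascends a fixed strictly concave function. We have not treated the baseline rule without twins, where the workloads can change over time.

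\appendices

\section{A Property of the Best Response}\label{app:br}

\begin{lemma}\label{lem:zero}
Under a desirable pairwise rule, no positive effort is a best response.
\end{lemma}
\begin{IEEEproof}
Fix $i$ and $\bt_{-i}$, and let the rating $x$ of agent $i$ vary in an open interval that contains no other agent's rating. No rank changes. For each $j\ne i$, the fixed workload gives
\[
m_{ij}(x,\bt_{-i})=M-\textstyle\sum_{l\ne i,j}m_{lj}(x,\bt_{-i}).
\]
The right side does not depend on $x$, because the rule is pairwise. So $G_i(\cdot\,;\bt)$ is constant on each such interval. Being concave, it is continuous on $(0,\infty)$, and hence constant on all of $(0,\infty)$.

If $e>0$, the efforts $e$ and $e/2$ both lead to positive ratings. They give the same benefit in \eqref{eq:br}, and $e/2$ costs less.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By Lemma~\ref{lem:zero} all efforts are zero, so the theorem follows from the next lemma. We allow small positive efforts in it for use in Theorem~\ref{thm:lip}.

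\begin{lemma}\label{lem:decay}
Suppose that the workload is fixed at $M>0$ and that $q_i(e_i^t)\le\frac12\|\bt^t\|$ for all $i$ and $t$. Then the dynamics converge to $(\bm0,\bm0,\bm0)$, which is a CE.
\end{lemma}
\begin{IEEEproof}
Some term of each workload is at least $M/N$. So in every period, whatever the past, each agent reviews with probability at least $M/N$. Almost surely, then, every agent reviews infinitely often.

By \eqref{eq:rating}, $\|\bt^t\|$ is nonincreasing; let $\rho$ be its limit. Fix $T$. From time $T$ on, all qualities are at most $\frac12\|\bt^T\|$. The positive part of $\theta_i^t-\frac12\|\bt^T\|$ is therefore multiplied by at most $1-\mu$ whenever $i$ reviews, and is otherwise unchanged. Hence $\rho\le\frac12\|\bt^T\|$, and letting $T\to\infty$ gives $\rho=0$.

It follows that $q_i(e_i^t)\to0$, so $e_i^t\to0$. By \eqref{eq:belief},
\[
|\beta_i^{t+1}|\le(1+\alpha_i)N\,b_i(\|\bt^t\|)+Mc_i(e_i^t)\to0.
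\]
Finally, $G_i(\cdot\,;\bm0)\equiv0$, so zero effort is the unique best response at $\bm0$. Since $q_i(0)=0$ and $u_i(\bm0,\bm0)=0$, the limit is a CE.
\end{IEEEproof}

\section{Proofs of Results in Sections~\ref{sec:design} and~\ref{sec:example}}\label{app:rest}

\emph{Proof of Theorem~\ref{thm:lip}:}
All actual and conjectured ratings lie in $[0,R]$, where $R=\max_i\max\{\theta_i^0,q_i(e_i^{\max})\}$. Take $L$ from (a). The ratio $c_i/q_i^2$ is continuous and positive on $(0,e_i^{\max}]$, and tends to $c_i''(0)/(2q_i'(0)^2)>0$ at $0$. So $c_i\ge\kappa_iq_i^2$ on $[0,e_i^{\max}]$ for some $\kappa_i>0$.

A best response $e$ does at least as well as zero effort. Since $b_i(\theta_j)\le b_i'(0)\|\bt\|$, we get
\begin{align*}
\kappa_iq_i(e)^2\le c_i(e)&\le\lambda_i\big[G_i(\theta_i^+(e);\bt)-G_i(\theta_i^+(0);\bt)\big]\\
&\le\lambda_iNL\,\mu q_i(e)\,b_i'(0)\|\bt\|.
\end{align*}
Thus $q_i(e)\le\mu A\|\bt\|$, where $A=\max_i\lambda_iNLb_i'(0)/\kappa_i$. Lemma~\ref{lem:decay} applies for $\mu\le\bar\mu=1/(2A+2)$. \hfill$\Box$

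\medskip
\emph{Proof of Theorem~\ref{thm:base}:}

\emph{The conjectured benefit.}
By the definition of the rule, $G_i(\cdot\,;\bt)$ interpolates $b_i$ linearly between the nodes $0$ and $\theta_j$, $j\ne i$, and is constant after the last node. It is therefore the least concave nondecreasing function that is at least $b_i$ at these nodes, and it is $b_i'(0)$-Lipschitz. In particular, when the rating of $i$ is shared,
\begin{equation}\label{eq:touch}
G_i(\cdot\,;\bt)\le b_i,\qquad G_i(\theta_i;\bt)=b_i(\theta_i).
\end{equation}
If $\bt$ and $\tilde\bt$ differ by at most $\varepsilon$ in each coordinate, then $G_i(\cdot\,;\tilde\bt)+2b_i'(0)\varepsilon$ is at least $b_i$ at the nodes of $\bt$, so it dominates $G_i(\cdot\,;\bt)$. By symmetry, $G_i$ is jointly continuous in $(x,\bt)$.

When twins have equal ratings, every agent reviews exactly one product. The objective \eqref{eq:br} is strictly concave, and twins have the same maximizer. By induction, twins have equal ratings forever, and every rating is updated in every period.

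\emph{Convergence of ratings.}
Fix an agent and drop its index. Let $z^t$ be its rating, $y^t=q(e^t)$ and $Q=q(e^{\max})$, so that $z^{t+1}=(1-\mu)z^t+\mu y^t$. The cost of quality $C=c\circ q^{-1}$ is continuous and strictly convex on $[0,Q]$.

If $z^t>Q$ for all $t$, then $z^t$ decreases and converges. Otherwise $z^t\le Q$ from some time on, and the agent could keep its rating by choosing quality $z^t$. The best response does at least as well, so \eqref{eq:touch} gives
\[
C(y^t)-C(z^t)\le\lambda\big[b(z^{t+1})-b(z^t)\big].
\]
For the strictly concave function $\Phi=\mu\lambda b-C$, this reads
\[
\Phi(z^{t+1})-\Phi(z^t)\ge(1-\mu)C(z^t)+\mu C(y^t)-C(z^{t+1}).
\]
By strict convexity, the right side is a continuous nonnegative function of $(z^t,y^t)\in[0,Q]^2$ that vanishes only on the diagonal. As $\Phi$ is bounded, $\Phi(z^t)$ converges. By compactness $y^t-z^t\to0$, and so $z^{t+1}-z^t\to0$.

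Every point between $\liminf z^t$ and $\limsup z^t$ is then a limit point of $(z^t)$, and $\Phi$ is constant on this interval. By strict concavity, the interval is a single point.

\emph{The limit is a CE.}
We have shown that $\bt^t\to\bt^*$. In both cases above, $y^t=z^t+(z^{t+1}-z^t)/\mu$ has the same limit as $z^t$. Hence $e_i^t\to e_i^*$ with $q_i(e_i^*)=\theta_i^*$. Twins are still tied at $\bt^*$, so all workloads there equal $1$. By the joint continuity of $G_i$, the effort $e_i^*$ maximizes \eqref{eq:br} at $\bt^*$.

In period $t$, agent $i$ has exactly one reviewer $j$, and $\theta_j^t=\theta_i^t$. Since $q_j(e_j^t)-\theta_j^t\to0$ for all $j$,
\[
u_i(\bt^t,\bm e^t)\to b_i(\theta_i^*)-c_i(e_i^*)=u_i(\bt^*,\bm e^*).
\]
By \eqref{eq:belief}, $\beta_i^t\to u_i(\bt^*,\bm e^*)-\alpha_iG_i(\theta_i^*;\bt^*)$, as required. \hfill$\Box$

\medskip
\emph{Proof of Proposition~\ref{prop:counter}:}

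\emph{The rule.}
We have $m_{ij}+m_{lj}=1$, and $h$ is concave and nondecreasing in $x$. So the rule is desirable, with $M=1$ and $\lambda_i=3^p/2$. For $p=11$, the partial derivatives of $h$ of order $r\le2$ are $O(z^{9-4r})$ as $z\downarrow0$, uniformly in $x$. Hence $h$ is $C^2$ on $\mathbb{R}_+^2$.

\emph{Reduction to one dimension.}
Let $\mu\le1/3$, $I=[\mu/3,1]$ and $\bt=(z,z,z)$ with $z\in I$. Up to an additive constant, $\lambda_iG_i(x;\bt)$ equals $z^{p-1}a(z)\varphi(x/z)$. This is at most $z^{p-2}a(z)x$, with equality for $x\le2z$. With this linear upper bound in place of $\lambda_iG_i$, the objective \eqref{eq:br} has the unique maximizer
\[
e=\big(\mu a(z)z^{p-2}\big)^{1/(p-1)}.
\]
This number lies between $z$ and $\mu a(z)\in[\mu/3,\mu]$, so $e\in I$ and $e\le3z$. Then $\theta_i^+(e)\le2z$, the bound is attained, and $e$ is the unique best response. The three ratings thus stay equal, stay in $I$, and evolve by
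\[
F(z)=(1-\mu)z+\mu z\Big(\frac{\mu}{w(z)}\Big)^{1/(p-1)},
\]
where $w(z)=z(2+\sin(z^{-3}))$.

\emph{Every fixed point repels.}
Let $\mu=(\pi n)^{-1/3}$. At a fixed point we have $w(z)=\mu$, so $z\le\mu$, and
\[
F'(z)=1-\frac{zw'(z)}{p-1}=1-\frac{\mu-3z^{-2}\cos(z^{-3})}{p-1}.
\]
Suppose that $|F'(z)|\le1$. Then $\cos(z^{-3})=O(\mu^2)$, with constants depending only on $p$. Hence $\mu/z=2+\sin(z^{-3})=k+O(\mu^4)$ for some $k\in\{1,3\}$. Cubing gives $z^{-3}=k^3\pi n+O(\mu)$, so $|\cos(z^{-3})|=1-O(\mu^2)$. This is a contradiction for large $n$. So there is $n_0$ such that, for $n\ge n_0$, every fixed point has $|F'|>1$.

\emph{Choice of the initial rating.}
For $n\ge n_0$, an orbit in $I$ can therefore converge only by landing exactly on a fixed point. The functions $w$ and $F$ are analytic and nonconstant on $(0,\infty)$. So $I$ contains finitely many fixed points, and finitely many preimages of any point. Hence only countably many starting points in $I$ give convergent orbits. Choose $z^0\in[1/2,1]$ outside the union of these countable sets over $n\ge n_0$, and take $\bt^0=(z^0,z^0,z^0)$. \hfill$\Box$

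\end{document}
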